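# How Many Training Examples Does a Fisher Kernel Explanation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna, Kim, Ghosh and Koyejo explain test predictions by approximating their Fisher embedding with a weighted set of training examples, selected by Sequential Bayesian Quadrature (SBQ). With $d$ parameters, using $d$ examples is merely linear algebra. We ask how much training data guarantees that a much shorter explanation exists, whatever the model and the data distribution. We show that a linear amount suffices. Explanations with $\alpha d$ examples and relative error $\varepsilon$ exist for most test points once the training set has size $d\exp(O(\alpha^{-1}\log^3(2/\alpha\varepsilon)))$. The exponent is optimal up to the logarithmic factor, and earlier techniques give only $(d/\varepsilon)^{O(1/\alpha)}$. The underlying geometric fact is that every subset of $\mathbb R^d$ contains $O_{\alpha,\varepsilon}(d)$ points whose $\alpha d$-term combinations approximate the whole set. We also show that SBQ can miss these explanations: it may need $\Omega(d)$ examples even with polynomially many training points.

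## 1 Introduction

An explanation by examples is useful only if it is short. Khanna et al. [1] embed the data in the $d$-dimensional Fisher space of a trained model and select training *prototypes* whose span nearly contains the mean embedding of the test points. Their guarantee compares greedy selection with the best set of a given size. It does not say whether any small set is good.

In this work, we study that question assuming only that training and test data have the same distribution. Some training sets have no sparse approximation of most vectors: a distribution on the coordinate axes is an example. In that example, however, the test point also lies on an axis. The question is whether a distribution can be hard to approximate *by its own samples*.

We make the following contributions:

- We bound the length of any sequence in $\mathbb R^d$ in which no term is close to the span of $\alpha d$ earlier terms. The bound is linear in $d$ (Theorem 1).
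- We deduce that $t$ training points give explanations of length $d/\log^{1-o(1)}(t/d)$ at fixed accuracy, even when the model is fitted to those points (Theorem 2). In the worst case, length $o(d)$ is attainable exactly when $t/d\to\infty$ (Proposition 3).
- We give a linear regression problem where SBQ needs $\Omega(d)$ prototypes although $o(d)$ suffice. Superpolynomially many training points remove this obstruction (Theorem 4).

**Related work:** The guarantee of [1] was extended by Khanna, Hodgkinson and Mahoney [2]. Both results involve restricted eigenvalues, and the absolute rate in [2] assumes that a sparse representation exists. Volumetric spanners [3, 4] represent any point set by $O(d)$ of its points, but with dense coefficients. Blum, Har-Peled and Raichel [5] obtain sparse convex combinations from a subset whose size is compared with an optimum that can be exponential in $d$. Jeong and Kim [6] study the tradeoff between sparsity and size when the dictionary may be designed freely. Our dictionary must come from the data.

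To our knowledge, the best previous bounds for our problem come from two techniques. The first is the rank bound of Alon [7], recently extended to triangular matrices by Milo [8], which gives $d^{O(1/\alpha\varepsilon^2)}$ points. The second is the volume argument of compressed sensing (see, e.g., [9]). Put $h=\lceil\alpha d/2\rceil$. If $\binom Nh>(1+2h/\varepsilon)^d$, then among $N$ unit vectors two $h$-term sums are $\varepsilon$-close, and solving for one vector approximates it by the others. This gives $(d/\varepsilon)^{O(1/\alpha)}$ points. Neither technique yields explanations of length $o(d)$ from polynomially many samples.

## 2 Background

We first fix notation. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $[i]=\{1,\dots,i\}$. Throughout, $1\le k\le d$, $\alpha=k/d$ and $0<\varepsilon\le1/2$. There are $t$ training points and $n$ test points, all independent with a common distribution.

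### 2.1 Fisher Kernels

For a model $p(\xi\mid\theta)$ with $\theta\in\mathbb R^d$, the Fisher kernel [10] is the inner product of the embeddings
$$\phi_\theta(\xi)=\mathcal I_\theta^{-1/2}\nabla_\theta\log p(\xi\mid\theta),$$
where $\mathcal I_\theta$ is the Fisher information matrix. Our upper bounds allow any positive definite $\mathcal I_\theta$ determined by $\theta$, including the identity. The fitted parameter lies in a finite set $\Theta$ and may depend arbitrarily on the training data. For parameters stored at fixed precision, $\log|\Theta|=O(d)$.

Our lower bounds use linear regression $y=\langle\theta,x\rangle+\mathcal N(0,1)$, with $\mathbb E\,xx^\top$ a multiple of the identity. The embedding of $(x,y)$ is then proportional to $(y-\langle\theta,x\rangle)x$. Almost surely, it is a nonzero multiple of $x$ for every $\theta\in\Theta$.

### 2.2 Bayesian Quadrature

Let $\mu$ be the mean embedding of the test points, and let $\mathsf S$ be a set of embedded training points. The quadrature variance minimized in [1] is
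$$v(\mathsf S)=\operatorname{dist}(\mu,\operatorname{span}\mathsf S)^2 .$$
Let $\Pi$ be the projection onto $(\operatorname{span}\mathsf S)^\perp$. SBQ adds a candidate $x$ with $\Pi x\ne0$ that maximizes the *score* $|\langle\Pi\mu,x\rangle|/|\Pi x|$. The squared score is the decrease in $v$. If there is no such candidate, $\mathsf S$ stays unchanged. Rescaling the candidates or the target does not affect the selections.

We say that $u$ is **$(k,\varepsilon)$-explained** by a collection of vectors if some $\mathsf S$ of at most $k$ of them satisfies $\operatorname{dist}(u,\operatorname{span}\mathsf S)\le\varepsilon|u|$. For $u=\mu$, this says $v(\mathsf S)\le\varepsilon^2v(\emptyset)$.

## 3 Existence of Short Explanations

In this section, we present our main result. Let $N(d,k,\varepsilon)$ be the greatest length of a sequence in $\mathbb R^d$ in which no term is $(k,\varepsilon)$-explained by the earlier terms.

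**Theorem 1.** *There is an absolute constant $C$ such that*
$$N(d,k,\varepsilon)\le d\exp\Big(\frac C\alpha\log^3\frac2{\alpha\varepsilon}\Big).$$

The proof is in the appendix. By repeatedly adding an unexplained point, we see that every subset of $\mathbb R^d$ contains at most this many points that $(k,\varepsilon)$-explain all of it.

### 3.1 Sample Complexity

Theorem 1 is a mistake bound, so a standard online-to-batch argument (cf. [11]) applies.

**Theorem 2.** *Let $n\le k$ and $\delta,\eta\in(0,1)$, and suppose*
$$\lfloor t/n\rfloor\ge\frac2\delta\Big(N(d,\lfloor k/n\rfloor,\varepsilon)+\log\frac{|\Theta|}\eta\Big).$$
*With probability at least $1-\eta$ over the training set, the following holds for every $\theta\in\Theta$: a fresh test set satisfies $\min_{|\mathsf S|\le k}v(\mathsf S)\le\varepsilon^2v(\emptyset)$ with probability at least $1-\delta$.*

*Proof.* Fix $\theta$. Form $T=\lfloor t/n\rfloor$ disjoint training batches of size $n$. Their mean embeddings $\mu_1,\dots,\mu_T$ are independent copies of $\mu$. Let $\pi_j$ be the conditional probability, given $\mu_1,\dots,\mu_j$, that these vectors fail to $(\lfloor k/n\rfloor,\varepsilon)$-explain $\mu$. Then $\pi_j$ is nonincreasing, and $\pi_T$ bounds the failure probability in the theorem.

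Let $b_j$ indicate that $\mu_j$ is not so explained by its predecessors. The subsequence with $b_j=1$ shows that $\sum_jb_j\le N:=N(d,\lfloor k/n\rfloor,\varepsilon)$. The conditional mean of $2^{-b_j}$ is $1-\pi_{j-1}/2\le e^{-\pi_{j-1}/2}$. Hence
$$\mathbb E\prod_{j\le T}2^{-b_j}e^{\pi_{j-1}/2}\le1 .$$
Markov's inequality gives $\Pr(\pi_T>\delta)\le2^Ne^{-\delta T/2}\le\eta/|\Theta|$. A union bound over $\Theta$ finishes the proof. ∎

The usual counting argument shows that the exponent is nearly optimal.

**Proposition 3.** *Consider linear regression with standard Gaussian features, $n=1$ and $k\le\min(t,d/2)$. If the test point is $(k,\varepsilon)$-explained with probability at least $1/2$, then $t\ge\frac{\alpha d}6\,\varepsilon^{-1/(16\alpha)}$.*

*Proof.* Let $\gamma<1$. The squared projection of a uniform unit vector onto a fixed $m$-dimensional subspace is at most $\gamma m/d$ with probability at most $(\gamma e^{1-\gamma})^{m/2}$ [12, Lemma 2.2]. Take $m=d-k\ge d/2$ and $\gamma=2\varepsilon^2$, and note that $\gamma e^{1-\gamma}\le\varepsilon^{1/4}$. Any given $k$ training points therefore explain the test point with probability at most $\varepsilon^{d/16}$. So $(et/k)^k\varepsilon^{d/16}\ge1/2$, which gives the claim. ∎

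**Discussion:** Fix $n,\varepsilon,\delta,\eta$, let $\log|\Theta|=O(d)$, and put $\ell=\log(t/d)$. For large $\ell$, Theorem 2 gives explanations of length $O(1+d\log^3\ell/\ell)$. Proposition 3 requires length $\Omega(d/\ell)$. Thus, up to the factor $\log^3\ell$, no model or distribution needs longer explanations than Gaussian regression. No moment, coherence or eigenvalue condition is involved.

## 4 Analysis of Greedy Selection

We now ask whether SBQ finds these explanations. Take $n=1$, and let $\mathsf S_k$ be its output after $k$ steps, with ties broken arbitrarily.

**Theorem 4.**

*(a) Let $b\ge2$ be an integer, $D=2b+1$, and $d\ge16D^4$ a power of $4$. There is a linear regression problem with the following property. Whenever $20d\log d\le t\le d^b$, with probability at least $0.8$,*
$$v(\mathsf S_k)\ge\tfrac58\,v(\emptyset)\qquad\text{for all }k\le\frac d{32D^2}\text{ and all }\theta\in\Theta .$$

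*(b) Fix any model, distribution and $\theta$, and suppose $s=\lceil12/(\alpha\varepsilon^2)\rceil\le d$. Then $v(\mathsf S_k)>\varepsilon^2v(\emptyset)$ with probability at most $2d^s/(t+1)$.*

*Proof.* (a) We mix coordinate vectors with a variant of DeVore's polynomial construction [13]. Let $q=\sqrt d$, and let $w$ be the power of $2$ with $q/(8D^2)<w\le q/(4D^2)$. A block diagonal Hadamard matrix gives an orthonormal basis $(u_z)_{z\in\mathbb F_q}$ of $\mathbb R^q$ whose vectors each have $w$ nonzero entries, equal to $\pm w^{-1/2}$. Choose distinct numbers $c_a\in[1,\sqrt{3/2}]$ for $a\in\mathbb F_q$.

A *code vector* consists of $q$ blocks,
$$x=(\sigma_ac_au_{f(a)})_{a\in\mathbb F_q}\in\mathbb R^d .$$
Here $f$ is a uniform polynomial of degree less than $D$, and the $\sigma_a$ are independent uniform signs. The second moment of $x$ is diagonal, with entries $c_a^2/q$. The feature vector is a code vector with probability $0.9$. Otherwise it is $\lambda_ie_i$ with $i$ uniform in $[d]$. We choose $\lambda_i>0$ so that the overall second moment is $(2/q)I$. By Section 2, we may run SBQ on the feature vectors themselves.

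With probability at least $0.9-t/q^D-de^{-t/(10d)}\ge0.8$, three events occur together:

- the test feature is a code vector $x$;
- its polynomial does not occur in the training set;
- every coordinate direction occurs in the training set.

On this event, we claim that the first $qw/4$ steps select coordinates of $x$ in nonincreasing order of magnitude. Suppose this has held so far. The residual $\Pi x$ is $x$ with the selected entries erased. Since the $c_a$ are distinct, at most $q/4$ blocks have been touched, and at most one is partly erased. The best coordinate has score at least $w^{-1/2}\ge2D/\sqrt q$.

Let $x'$ be a training code vector. Its polynomial agrees with that of $x$ in at most $D-1$ places. Only those blocks and the partly erased block contribute to $\langle\Pi x,x'\rangle$, so $|\langle\Pi x,x'\rangle|\le3D/2$. Also $|\Pi x'|^2\ge3q/4$. The score of $x'$ is thus at most $\sqrt3D/\sqrt q$, which proves the claim.

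These steps remove at most $3q/8$ from $|x|^2\ge q$, and $qw/4>d/(32D^2)$.

(b) We use Alon's Hadamard power argument [7]. Normalize the nonzero embeddings $x_1,\dots,x_{t+1}$ of all the points. Call $i$ *bad* if some run of SBQ with target $x_i$ and the other points as candidates has residuals $r_0,\dots,r_k$ with $|r_k|>\varepsilon$.

In such a run, some $j<k$ has $|r_{j+1}|^{-2}-|r_j|^{-2}\le1/(k\varepsilon^2)$. For every $l\ne i$, the greedy rule then gives
$$\langle r_j,x_l\rangle^2\le|r_j|^2-|r_{j+1}|^2\le|r_j|^4/(k\varepsilon^2).$$
So $y_i=r_j/|r_j|^2$ satisfies $\langle y_i,x_i\rangle=1$ and $\langle y_i,x_l\rangle^2\le1/(k\varepsilon^2)$.

Suppose there are $B$ bad indices. On them, the matrix $(\langle y_i,x_l\rangle^s)$ has trace $B$ and rank at most $R=\binom{d+s-1}s\le\min\{d^s,(2ed/s)^s\}$. The squared trace is at most the rank times the squared Frobenius norm, so
$$B^2\le R\big(B+B^2(k\varepsilon^2)^{-s}\big)\le RB+B^2/2 .$$
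Hence $B\le2d^s$. By exchangeability, the test index is bad with probability at most $2d^s/(t+1)$. ∎

**Discussion:** In the problem of part (a) with $t=d^2$, SBQ needs $\Omega(d)$ prototypes, while $O(d(\log\log d)^3/\log d)$ suffice. This happens with the full Fisher kernel, a correctly specified model and a typical test point. Table 1 collects the bounds.

| Selection | Sufficient $t$ | Worst-case obstruction |
|---|---|---|
| Best subset | $d\exp(O(\alpha^{-1}\log^3(2/\alpha\varepsilon)))$ | needs $t\ge\frac{\alpha d}6\varepsilon^{-1/(16\alpha)}$ |
| SBQ | $d^{O(1/\alpha\varepsilon^2)}$ | fails for $20d\log d\le t\le d^{\Omega(1/\sqrt\alpha)}$ |

*Table 1: Training set sizes for explaining one prediction of a fixed model with $\alpha d$ prototypes, for small $\alpha$, large $d$ and constant confidence.*

**Conclusion:** Linearly many training points ensure that Fisher kernel explanations far shorter than the dimension exist, but greedy quadrature need not find them. Our existence proof does not give an efficient selection algorithm. It also remains open whether the cube of the logarithm can be lowered, and whether the exponential dependence on the test set size in Theorem 2 can be removed.

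## A Appendix

### A.1 Proof of Theorem 1

We begin with an outline. We reweight an initial segment of the sequence so that its covariance cannot change much without a large cost in entropy (Lemma 5). Adding a random multiple of one reweighted point to a random vector then either raises the entropy noticeably or leaves a law that is smooth at small scales (Lemma 6). Iterating gives a nearly sparse random vector with a very smooth law (Lemma 7). Such a law can be shifted by the last point of the segment at little cost in sparsity, and this explains that point.

Let $x_1,\dots,x_N$ be a sequence in which no term is $(k,\varepsilon)$-explained by its predecessors. The terms are nonzero, so we may take them to be unit vectors. Set
$$L=\log\frac2{\alpha\varepsilon},\quad\kappa=\Big(\frac{\alpha\varepsilon}{200}\Big)^4,\quad r=\Big\lceil3\log_2\frac1\kappa\Big\rceil,\quad\rho=\kappa^{2r+1},\quad\Lambda=\log\Big(1+\frac1\rho\Big).$$
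Then $r=O(L)$ and $\Lambda=O(L^2)$. Since $\kappa\le400^{-4}$, we also have
$$\Lambda+1\le10\log^2(1/\kappa)\le\kappa^{-1/2}.\tag{1}$$

The terms are $\varepsilon$-separated, so $N\le(3/\varepsilon)^d=\exp(k\log(3/\varepsilon)/\alpha)$. This proves the theorem when $k<10r$. Otherwise put
$$m=\lfloor k/(10r)\rfloor,\qquad\beta=4/m,\qquad B=e^{\beta d\Lambda},$$
so that $1\le\beta d\le80r/\alpha$. Since $4B^2/\rho=\exp(O(L^3/\alpha))$, it suffices to derive a contradiction from
$$N\ge4dB^2/\rho .$$

The weights in the first lemma are powers of a Gaussian likelihood, as in robust estimation [14].

**Lemma 5.** *There are an index $i$, a probability vector $p$ on $[i]$, and a matrix $Q\succ0$ such that the matrices $A_j=Q^{-1/2}(x_jx_j^\top+\frac\rho dI)Q^{-1/2}$ satisfy $\sum_jp_jA_j=I$ and*
$$\sum_jp_j\exp\big(\beta[\log\det M-\operatorname{tr}((M-I)A_j)]\big)\le1\qquad\text{for all }M\succ0.\tag{2}$$
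*Moreover, $p_i\le\rho/d$ and $x_i^\top Q^{-1}x_i\le d(\Lambda+1)$.*

*Proof.* For $H\succ0$, define
$$\psi_j(H)=x_j^\top Hx_j+\big[\operatorname{tr}(\rho H/d)-d-\log\det(\rho H/d)\big].$$
The bracket is nonnegative, and it diverges if an eigenvalue of $H$ tends to $0$ or $\infty$. Hence
$$G_i=\max_{H\succ0}\sum_{j\le i}e^{-\beta\psi_j(H)}$$
is attained at some $H_i$. The choice $H=dI/(1+\rho)$ gives $\psi_j=d\Lambda$ for all $j$. Therefore $i/B\le G_i\le i$. Also $G_i\le G_{i-1}+e^{-\beta\psi_i(H_i)}$.

Let $N_1=\lceil dB/\rho\rceil\le N/(2B)$. Then $G_N-G_{N_1}\ge N/(2B)$, so some $i>N_1$ has $e^{-\beta\psi_i(H_i)}\ge1/(2B)$. Take $Q=H_i^{-1}$ and $p_j=e^{-\beta\psi_j(H_i)}/G_i$. Then $p_i\le B/N_1\le\rho/d$, and
$$x_i^\top Q^{-1}x_i\le\psi_i(H_i)\le d\Lambda+(\log2)/\beta\le d(\Lambda+1).$$
Finally,
$$\psi_j(H_i^{1/2}MH_i^{1/2})-\psi_j(H_i)=\operatorname{tr}((M-I)A_j)-\log\det M,$$
so (2) expresses the maximality of $H_i$. Equality holds at $M=I$, and differentiating there gives $\sum_jp_jA_j=I$. ∎

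An *increment of amplitude $a$* is obtained by drawing $J\sim p$ and then $U\sim\mathcal N(0,a^2A_J)$. It has mean zero and $\mathbb E|U|^2=a^2d$.

Write $h$ for differential entropy and $\mathrm I(\cdot\,;\cdot)$ for mutual information. We measure the roughness of a Gaussian mixture $Z$ at scale $\tau$ by the functional of Jordan, Kinderlehrer and Otto [15]:
$$D_\tau(Z)=\sup_Y\Big\{h(Y)-h(Z)-\frac{\mathbb E|Y-Z|^2}{2\tau}\Big\}.$$
The supremum is over all $Y$, coupled arbitrarily with $Z$, that have a density, finite entropy and finite second moment. It is finite because $h(Y)\le\frac d2\log(2\pi e\,\mathbb E|Y|^2/d)$.

We will use the Brenier–McCann theorem [17; 18, Theorem 4.4]. For densities $f_Z,f_Y$ with finite second moments, the coupling minimizing $\mathbb E|Y-Z|^2$ is $Y=\nabla\varphi(Z)$ with $\varphi$ convex. The Alexandrov Hessian $M(z)$ of $\varphi$ satisfies $f_Z(z)=f_Y(\nabla\varphi(z))\det M(z)$ for $f_Z$-almost every $z$. The integration by parts below follows Cordero-Erausquin [16].

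**Lemma 6.** *Let $W$ be a finite mixture of nondegenerate Gaussians, and let $U$ be an independent increment of amplitude $a$. Put $Z=W+U$ and $\Gamma=h(Z)-h(W)$. For every $\tau>0$,*
$$D_\tau(Z)\le\frac{2\Gamma}\beta+\frac{\beta\tau d}{2a^2}.$$

*Proof.* By data processing, $\Gamma=\mathrm I(U;Z)\ge\mathrm I(J;Z)$. Fix $\zeta>0$ and choose $Y$ within $\zeta$ of the supremum. Passing to the optimal coupling only improves its value, so assume $Y=\nabla\varphi(Z)$. Since $Z$ has positive density, $\varphi$ is finite on $\mathbb R^d$. The determinant identity gives $M(Z)\succ0$ almost surely and $h(Y)-h(Z)=\mathbb E\log\det M(Z)$.

For any probability vector $p'$ and real numbers $g_j$, Jensen's inequality gives $\sum_jp'_jg_j\le\mathrm{KL}(p'\|p)+\log\sum_jp_je^{g_j}$. Take $p'$ to be the law of $J$ given $Z=z$, and take $g_j$ to be the exponent in (2) at $M=M(z)$. Averaging over $z$ yields
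$$h(Y)-h(Z)\le\Gamma/\beta+\mathbb E\operatorname{tr}((M(Z)-I)A_J).$$

Given $(W,J)$, the vector $Z$ is Gaussian with mean $W$ and covariance $a^2A_J$. The distributional Hessian of $\varphi$ is a positive semidefinite measure with absolutely continuous part $M$. Gaussian integration by parts therefore gives
$$a^2\,\mathbb E\operatorname{tr}(M(Z)A_J)\le\mathbb E\langle Y,U\rangle .$$
(Insert a smooth cutoff and remove it using $\mathbb E|Y|^2<\infty$.) Also $a^2\,\mathbb E\operatorname{tr}A_J=\mathbb E\langle Z,U\rangle$. With $c=\mathbb E\langle Y-Z,U\rangle$, we obtain
$$D_\tau(Z)-\zeta\le h(Y)-h(Z)\le\Gamma/\beta+c/a^2.\tag{3}$$

To bound $c$, compare $Y$ with the competitor $Y-\lambda U$ for $\lambda\in\mathbb R$. Since $Y$ is a function of $Z$,
$$h(Y-\lambda U)\ge h(Y\mid U)=h(Y)-\mathrm I(U;Y)\ge h(Y)-\Gamma .$$
The competitor is admissible: it has a conditional density given $U$, finite second moment, and entropy bounded below. Near-optimality of $Y$ now gives
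$$-\Gamma+\frac{2\lambda c-\lambda^2a^2d}{2\tau}\le\zeta .$$
Taking $\lambda=c/(a^2d)$ yields $c^2\le2\tau(\Gamma+\zeta)a^2d$. Substitute this in (3) and let $\zeta\to0$. Then
$$D_\tau(Z)\le\frac\Gamma\beta+\frac{\sqrt{2\tau\Gamma d}}a\le\frac{2\Gamma}\beta+\frac{\beta\tau d}{2a^2}.\qquad∎$$

Write $\mathcal J(Y)=\mathbb E|\nabla\log f_Y(Y)|^2$, and let $G,G'$ denote independent standard Gaussian vectors. We use de Bruijn's identity $\frac{d}{du}h(Z+\sqrt uG)=\frac12\mathcal J(Z+\sqrt uG)$, and the fact that its right side is nonincreasing in $u$ [19].

**Lemma 7.** *For every $s>0$ there is a sum of independent terms*
$$Y=\sqrt{2s}\,G+U_1+\dots+U_q,\qquad q\le rm,$$
*with $\mathcal J(Y)\le9\kappa d/s$. The $U_l$ are increments with deterministic amplitudes satisfying $\sum_la_l^2\le s/\rho$.*

*Proof.* Put $\tau_j=\kappa^{2j}s/\rho$, so that $\tau_r=s/\kappa$. We construct $Z_0,\dots,Z_r$ and write $\Delta_j=D_{\tau_j}(Z_j)$.

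Start with $Z_0=\sqrt sG$. If $\mathbb E|Y'-Z_0|^2=\sigma^2\tau_0d$, the Gaussian upper bound on entropy gives
$$h(Y')-h(Z_0)\le d\log(1+\sigma\rho^{-1/2})\le d\Lambda+d\sigma^2/2 .$$
Thus $\Delta_0\le d\Lambda$.

Given $Z_j$, add $m$ independent increments one at a time, each with $a^2=\beta\kappa\tau_j$. By the definition of $\Delta_j$, the total entropy gain is at most $\Delta_j+m\beta\kappa d/2$. Some increment therefore gains
$$\Gamma\le\Delta_j/m+\beta\kappa d/2 .$$
Let $Z_{j+1}$ be the partial sum ending with that increment. This choice depends only on the laws of the sums, so it is deterministic. Lemma 6 with $\tau=\tau_{j+1}$, together with $m\beta=4$, gives
$$\Delta_{j+1}\le\Delta_j/2+3\kappa d/2 .$$
Since $2^{-r}\le\kappa^3$, (1) yields $\Delta_r\le\kappa^3d\Lambda+3\kappa d\le4\kappa d$.

Finally take $Y=Z_r+\sqrt sG'$, and merge its two Gaussian terms. Then
$$\frac s2\mathcal J(Y)\le h(Y)-h(Z_r)\le\Delta_r+\frac{sd}{2\tau_r}\le\frac92\kappa d .$$
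The squared amplitudes sum to at most $4\kappa\sum_j\tau_j\le s/\rho$. ∎

We now complete the proof of Theorem 1. With $i$ from Lemma 5, define
$$F(y)=\min_{\mathsf S\subseteq\{x_1,\dots,x_{i-1}\}}\Big\{|\mathsf S|+\frac k\varepsilon\operatorname{dist}(y,\operatorname{span}\mathsf S)\Big\}.$$
The function $F$ is even, subadditive and $(k/\varepsilon)$-Lipschitz. For $j<i$, it varies by at most $1$ on every line parallel to $x_j$, because $x_j$ can be added to $\mathsf S$.

Apply Lemma 7 with $s=\varepsilon^2/600$. Let $X=Q^{1/2}Y$, let $f$ be its density, and put $\Phi(u)=\mathbb EF(X+u)$. Since $f$ is a finite mixture of nondegenerate Gaussians, $\Phi$ is smooth. Subadditivity and evenness give
$$F(x_i)\le\Phi(x_i)+\Phi(0).\tag{4}$$

We first bound $\Phi(0)$. By Lemma 5,
$$Q=\sum_{j\le i}p_jx_jx_j^\top+\frac\rho dI,\qquad\operatorname{tr}Q=1+\rho .\tag{5}$$
We may realize $Q^{1/2}U_l$ as $a_l(g_lx_{J_l}+\sqrt{\rho/d}\,\xi_l)$, with independent standard Gaussians $g_l\in\mathbb R$ and $\xi_l\in\mathbb R^d$. Hence $X$ is a combination of at most $rm\le k/10$ predecessors of $x_i$, plus a remainder. The remainder collects $\sqrt{2s}\,Q^{1/2}G$, the terms in $\xi_l$, and the multiples of $x_i$. Its mean square is at most
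$$2s(1+\rho)+(s/\rho)(\rho+p_i)\le6s=\varepsilon^2/100 .$$
Therefore $\Phi(0)\le k/10+k/10=k/5$.

Next fix $u$ and let $w=\nabla\Phi(u)=-\int F(y+u)\nabla f(y)\,dy$. Take $j<i$. On each line parallel to $x_j$, the function $\langle\nabla f,x_j\rangle$ integrates to zero, while $F(\cdot+u)$ varies by at most $1$. Consequently
$$|\langle w,x_j\rangle|\le\int|\langle\nabla f,x_j\rangle|\le\big(\mathbb E\langle\nabla\log f(X),x_j\rangle^2\big)^{1/2}.$$
We also have $|w|\le k/\varepsilon$ and $\mathbb E\,|Q^{1/2}\nabla\log f(X)|^2=\mathcal J(Y)$. Combining these facts with (5),
$$w^\top Qw\le\mathcal J(Y)+\Big(p_i+\frac\rho d\Big)\frac{k^2}{\varepsilon^2}\le\frac{5402\,\kappa d}{\varepsilon^2}.$$
By Cauchy–Schwarz, Lemma 5 and (1),
$$\langle w,x_i\rangle^2\le(x_i^\top Q^{-1}x_i)(w^\top Qw)\le\frac{5402\sqrt\kappa\,d^2}{\varepsilon^2}=\frac{5402}{40000}k^2<\frac{k^2}4 .$$

This holds for every $u$, so $\Phi(x_i)\le\Phi(0)+k/2$. Now (4) gives $F(x_i)\le2k/5+k/2<k$. The set attaining $F(x_i)$ therefore has at most $k$ elements, and its span is within $\varepsilon$ of $x_i$. So $x_i$ is $(k,\varepsilon)$-explained by its predecessors, a contradiction. ∎
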